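# The Limits of Preconditioning for Fusion of Conflicting Sub-posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised Bayesian Fusion is a sequential Monte Carlo method for a product of $C$ sub-posteriors on $\mathbb R^d$. It has one free preconditioning matrix per sub-posterior, normally set to that sub-posterior's covariance. We determine how much other choices can gain when the sub-posteriors conflict. Cost is the number of particle moves needed to approximate the product and the normalising constants of all intermediate targets, on a time mesh fixed in advance. For fixed $C$, and Gaussian sub-posteriors with a common covariance and heterogeneity statistic $H$, the least cost is $e^{\Theta(d+H)}$ with the usual preconditioner, $e^{\Theta(d+H/d)}$ with the best one, and $e^{\Theta(d+\sqrt H)}$ if independent centred Gaussian coordinates may be appended. The improvements come from deliberately ill-conditioned preconditioners. The lower bounds hold for all Gaussian sub-posteriors, and under multinomial resampling their dependence on $H$ also appears in the asymptotic variance of posterior means. The upper bound $e^{O(d+\sqrt H)}$ holds for all smooth, uniformly well-conditioned log-concave sub-posteriors, with a tuning that uses the mode of the product.

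## 1 Introduction

We consider the problem of approximating a density
$$f(x)\propto\prod_{c=1}^Cf_c(x),\qquad x\in\mathbb R^d,\quad C\ge2,$$
starting from independent draws from each *sub-posterior* $f_c$. When the sub-posteriors come from separate studies or populations they may *conflict*, so that $f$ lies far in their tails. For Gaussians $f_c=\mathcal N(a_c,\Sigma_c)$ with product $f=\mathcal N(\tilde a,\tilde\Sigma)$, conflict is measured by the heterogeneity statistic
$$H=\sum_{c=1}^C(a_c-\tilde a)^\top\Sigma_c^{-1}(a_c-\tilde a).$$
If the sources differ systematically, $H$ grows linearly with the amount of data.

*Monte Carlo Fusion* (Dai et al., 2019) joins the draws by coalescing Brownian paths and corrects them by rejection. *Bayesian Fusion* (Dai et al., 2023) makes the correction gradually, by sequential Monte Carlo (SMC). Chan et al. (2023) give the $c$th path an arbitrary covariance $\Lambda_c$. The resulting *Generalised Bayesian Fusion (GBF)* is the merging step of their Divide-and-Conquer Fusion. They recommend taking $\Lambda_c$ to be the covariance of $f_c$, and they derive tuning rules which keep the conditional effective sample size of each step high at any level of conflict. Those rules control one step at a time. They do not determine how many particles are needed, or whether another $\Lambda_c$ would do better.

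Later work has not settled these questions. Pagani et al. (2026) accelerate the weights by quadrature and bound the resulting bias, again preconditioning by covariances. Carlotti et al. (2026) replace Fusion by regression on the draws, with an error that grows as overlap decreases. For general SMC, Kuntz et al. (2021) prove limit theorems on trees. Golowich et al. (2026) bound the error by how well the intermediate targets cover the marginals of the final target, and give lower bounds in the number of steps. Exponential cost in the dimension was predicted for the related diffusion Monte Carlo method by Nemec (2010). We know of no published lower bound for GBF that holds for all preconditioners, and no published tuning whose cost is subexponential in $H$.

We make two contributions. (i) For Gaussian sub-posteriors we prove a lower bound that is uniform over the preconditioners, the time horizon, the deterministic mesh and the resampling rule. (ii) We construct *staggered* preconditioners, which resolve the conflict in small portions on geometrically spaced time scales. For fixed $C$ and Gaussians with a common covariance the two bounds meet. With cost as in Definition 2.1, they give:

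| Freedom allowed | Least cost |
|---|---|
| $\Lambda_c$ equal to the covariance | $\exp\Theta(d+H)$ |
| Any $\Lambda_c$ | $\exp\Theta(d+H/d)$ |
| Any $\Lambda_c$, with auxiliary Gaussian coordinates | $\exp\Theta(d+\sqrt H)$ |

So for large $H$ the problem becomes much cheaper if we raise its dimension and then precondition it badly.

Section 2 describes GBF and our measure of cost. Section 3 gives the lower bounds, and Section 4 gives the constructions, including one for non-Gaussian sub-posteriors. Section 5 evaluates the obstruction in an example of Chan et al. (2023), and Section 6 discusses the scope of the results. The main proofs are in the appendices.

## 2 Generalised Bayesian Fusion in reverse time

Write $f_c=e^{-U_c}$, with $U_c$ smooth and $\nabla U_c$ Lipschitz. For $x=(x_1,\dots,x_C)\in\mathbb R^{Cd}$ put $U(x)=\sum_cU_c(x_c)$ and $F=e^{-U}$. Let $A=\operatorname{diag}(\Lambda_1,\dots,\Lambda_C)$, with each $\Lambda_c$ positive definite, and write $|x|_B^2=x^\top Bx$. Let $\mathbb D=\{x:x_1=\dots=x_C\}$, and define
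$$\delta(x)=\min_{z\in\mathbb D}|x-z|_{A^{-1}},\qquad \phi=\tfrac12\big(|\nabla U|_A^2-\operatorname{tr}(A\nabla^2U)\big),$$
$$h_s(x)=\int\prod_c\mathcal N(y;x_c,s\Lambda_c)\,dy=k_A\,s^{-(C-1)d/2}e^{-\delta(x)^2/2s},$$
where $k_A$ depends only on $A$.

### 2.1 The algorithm

We index paths by the time $s$ *remaining* until coalescence. The matrices $\Lambda_c$ and the mesh $T=s_0>\dots>s_n=0$ are fixed before the run.

GBF draws $N$ independent particles $X_T\sim F$ and gives them weights $h_T(X_T)$. As $s$ decreases, they move independently as Brownian motions with covariance $A$, conditioned to lie in $\mathbb D$ at $s=0$. We call this motion the *proposal*. Over step $j$ each weight is multiplied by an independently generated estimate $\hat w_j\ge0$ satisfying
$$\mathbb E[\hat w_j\mid\text{path}]=\exp\Big(-\int_{s_j}^{s_{j-1}}\phi(X_s)\,ds\Big).\tag{1}$$
The Poisson estimators GPE-1 and GPE-2 of Fearnhead et al. (2008), which Chan et al. (2023) use, satisfy (1). We regard the unsimulated parts of each path as latent variables.

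At any mesh point the algorithm may resample, by any rule depending on the past and any unbiased scheme. Every particle then receives the average weight. This includes residual resampling triggered by the effective sample size.

Let $\Gamma_j^N$ be $N^{-1}$ times the weighted sum of point masses at the ancestral paths after step $j$, and let $Z_j^N$ be its total mass. The output $f^N$ is the normalised distribution of the common endpoint under $\Gamma_n^N$.

### 2.2 The intermediate targets

For $s>0$ put
$$Z(s)=\int Fh_s,\qquad \eta_s=Fh_s/Z(s).$$
Put $Z(0)=\int\prod_cf_c$, and let $\eta_0$ be the law of $(Y,\dots,Y)$ with $Y\sim f$. Let $P_t$ be the semigroup of
$$dX_s=-A\nabla U(X_s)\,ds+A^{1/2}dW_s.\tag{2}$$
The following is the Langevin representation of Dai et al. (2019), read backwards.

**Proposition 2.1.** *Both before and after resampling, $\mathbb E\,\Gamma_j^N$ equals $Z(s_j)$ times the law of (2) on $[s_j,T]$, started from $\eta_{s_j}$.*

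*Proof.* See Appendix A. ∎

The case $j=n$ gives the *Fusion measure* $\mathbb F$, whose marginal at time $s$ is $q_s=\eta_0P_s$. At time $s$ the particles approximate $\eta_s$, whereas the ancestors of a correct output have law $q_s$. Our results come from comparing these two laws.

### 2.3 Measuring cost

**Definition 2.1.** Let $0<\varepsilon\le1/4$. A tuning of GBF is *$\varepsilon$-reliable* if, for every measurable $g$ with $|g|\le1$, with probability at least $1-\varepsilon$,
$$|f^N(g)-f(g)|\le\varepsilon\qquad\text{and}\qquad\max_{0\le j\le n}\big|Z_j^N/Z(s_j)-1\big|\le\varepsilon.$$
Its *cost* is $Nn$, so one particle move with its weight estimate counts as one unit.

Reliability asks the sampler to track its whole sequence of normalising constants. We also use a measure that concerns only the output. Under multinomial resampling at every mesh point, let $\sigma^2(g)\in[0,\infty]$ be the variance in the central limit theorem for $\sqrt N(f^N(g)-f(g))$ (Del Moral, 2004; Chopin, 2004). Its formula is recalled in Appendix C.

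**Definition 2.2.** To *pad* the problem is to replace each $f_c(x)$ by $f_c(x)\,\mathcal N(u;0,V_c)$, where the auxiliary variable $u$ has the same dimension for all $c$.

The padded product has $x$-marginal $f$, and padding requires no new draws from $f_c$.

## 3 Lower bounds for every preconditioner

In this section $f_c=\mathcal N(a_c,\Sigma_c)$, with arbitrary means and covariances. Put
$$b=\big(\Sigma_c^{-1/2}(\tilde a-a_c)\big)_{c=1}^C,\qquad \bar A=\operatorname{diag}\big(\Sigma_c^{-1/2}\Lambda_c\Sigma_c^{-1/2}\big),$$
so that $|b|^2=H$. The eigenvalues of $\bar A$ are the relaxation rates of (2). The relevant quantity is the largest part of the conflict carried by one octave of rates,
$$M=\max_{\lambda>0}\big|\mathbf 1_{[\lambda,2\lambda]}(\bar A)\,b\big|^2.$$
The choice $\Lambda_c=\Sigma_c$ gives the largest possible value, $M=H$. Since there are at most $Cd$ eigenvalues, every choice satisfies
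$$M\ge H/(Cd),\qquad\text{and hence}\qquad Cd+M\ge2\sqrt H.\tag{3}$$

**Theorem 3.1.** *There is a universal $\alpha>0$ such that, for all Gaussian sub-posteriors and every tuning allowed in Section 2.1, with $R=\alpha(Cd+M)$,*
$$\Pr\big(Z_j^N>e^{-R}Z(s_j)\text{ for all }j\big)\le4Nn\,e^{-R}.$$
*In particular, every $\tfrac14$-reliable tuning has cost at least $e^R/6$.*

*Proof.* See Appendix B. ∎

The mean of $q_s$ follows a gradient flow, while the mean of $\eta_s$ follows a resolvent. The two generators need not commute, and the preconditioners can give them different spectra. We separate them by a cross-ratio identity which every resolvent satisfies and every Gaussian gradient flow violates by an amount of order at least $M$.

The same obstruction affects the output itself. Consider the linear functions
$$g_c(y)=(\tilde a-a_c)^\top\tilde\Sigma^{-1}(y-\tilde a).$$

**Theorem 3.2.** *There are universal $\alpha,H_0>0$ with the following property. For Gaussian sub-posteriors with $H\ge H_0$, any preconditioners, any horizon and any deterministic mesh, multinomial resampling at every mesh point gives*
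$$\sum_{c=1}^C\sigma^2(g_c)\ge\exp\big(\alpha\max\{M,\sqrt H\}\big).$$

*Proof.* See Appendix C. ∎

**Remark 3.1.** With a common covariance, independent sampling from $f$ would give $\sum_c\operatorname{Var}_f(g_c)=CH$. Padding changes neither $H$ nor the functions $g_c$, so both theorems apply to padded problems.

## 4 A staggered approach to preconditioning

Theorem 3.1 suggests spreading the conflict over as many octaves as possible. The idea resembles the coordinate-by-coordinate assimilation of Beskos et al. (2017). Here it is achieved through $\Lambda_c$, with the GBF algorithm unchanged.

### 4.1 A sufficient condition

Place the mode of $f$ at the origin and take $\Lambda_c=\Lambda$ for all $c$.

**Condition 4.1.** There are a positive definite matrix $G$ and numbers $\kappa\ge1$, $T\ge1$ and $L\ge d$ such that:

(a) $G\preceq\nabla^2U_c\preceq\kappa G$ everywhere, $G\preceq7\Lambda^{-1}$ and $\Lambda^{-1}\preceq TG$.

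(b) For each $s\in[0,T]$ there is a point $p_s\in\mathbb R^{Cd}$ with
$$\sum_c\nabla U_c(p_{s,c})=0,\qquad|p_s|_{A^{-1}}^2\le sL,\qquad s\,|\nabla U(p_s)|_A^2\le L.$$
Moreover $p_s=0$ for $s\le1$, and $\nabla U(p_T)=0$.

Part (b) asks for a route from the fused mode to the separate modes along which the gradients balance. Its displacement must lie mainly in fast directions, and its gradient mainly in slow ones.

**Proposition 4.1.** *Assume Condition 4.1. Use a regular mesh with $n=\lceil4\kappa CdT\rceil$ steps and multinomial resampling at every mesh point. Use GPE-1 with the lower bound $-7\kappa d/2$ for each sub-posterior's contribution to $\phi$. There is $\beta=\beta(C,\kappa)$ such that GBF is $\varepsilon$-reliable whenever $N\ge(ne^L/\varepsilon)^\beta$.*

*Proof.* See Appendix D. ∎

### 4.2 The constructions

**Theorem 4.1.**

(a) *Let the sub-posteriors be Gaussian with a common covariance. There is an $\varepsilon$-reliable tuning with cost at most $(e^{d+H/d}/\varepsilon)^\beta$, where $\beta=\beta(C)$. It also satisfies $\sigma^2(g)\le e^{\beta(d+H/d)}\operatorname{Var}_f(g)$ for all linear $g$. With the covariance as preconditioner, cost $(e^{d+H}/\varepsilon)^\beta$ suffices.*

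(b) *Let each $U_c$ be smooth with $I\preceq\nabla^2U_c\preceq\kappa I$. Put $H=\sum_c|\nabla U_c(x^*)|^2$, where $x^*$ is the mode of $f$. After padding with at most $C\sqrt H$ coordinates, there is an $\varepsilon$-reliable tuning with cost at most $(e^{d+\sqrt H}/\varepsilon)^\beta$, where $\beta=\beta(C,\kappa)$.*

*Proof.* See Appendix E. ∎

In (a), we whiten and rotate so that every coordinate carries conflict $H/d$, and then take
$$\Lambda=\operatorname{diag}(2^{-1},\dots,2^{-d}),\qquad T=2^d.$$
In (b), the auxiliary variables act as about $\sqrt H$ springs in series. They relax one after another, and each removes an equal fraction of the opposing gradients.

**Corollary 4.1.** *Fix $C$, and let the sub-posteriors be Gaussian with a common covariance. The least cost of a $\tfrac14$-reliable tuning lies between $e^{\alpha E}/6$ and $e^{\beta E}$, where $\alpha,\beta>0$ depend only on $C$. Here $E=d+H$ for covariance preconditioning, $E=d+H/d$ for arbitrary preconditioning, and $E=d+\sqrt H$ for arbitrary preconditioning with padding.*

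*Proof.* After whitening, the two definitions of $H$ agree and Theorem 4.1 gives the upper bounds. Theorem 3.1 and (3) give the lower bounds. For a padded problem of dimension $d'\ge d$, use $Cd'+M\ge\max\{d,2\sqrt H\}$. ∎

**Remark 4.1.** For large $H$, fixed $C$, a common covariance and $d\le\sqrt H$, Theorem 4.1(a) also shows that the exponent $H/d$ given by Theorem 3.2 has the right order. Padding with standard normal coordinates up to dimension $\lceil\sqrt H\rceil$ does the same for the exponent $\sqrt H$.

## 5 Example

We have not optimised the constants, but the obstruction can be evaluated directly when $\Lambda_c=\Sigma_c=\Sigma$. In whitened coordinates along $b$, the laws $q_s$ and $\eta_s$ are
$$\mathcal N\big(\sqrt He^{-s},\tfrac12(1-e^{-2s})\big)\qquad\text{and}\qquad\mathcal N\Big(\frac{\sqrt H}{1+s},\frac s{1+s}\Big).$$
A Gaussian integral gives
$$\int\Big(\frac{dq_s}{d\eta_s}\Big)^2d\eta_s\ge\exp\left\{H\,\frac{\big((1+s)^{-1}-e^{-s}\big)^2}{2s/(1+s)-(1-e^{-2s})/2}\right\},$$
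which is about $e^{0.0465H}$ at $s=2$. Refining the mesh does not affect this quantity, nor does increasing $T\ge2$.

In the bivariate heterogeneity experiment of Chan et al. (2023), $H\approx0.0658\,m$ for data size $m$. At their largest value, $m=2500$, the displayed factor is about $2\times10^3$, below their $10^4$ particles. At $m=10^4$ it exceeds $10^{13}$. Their favourable results are therefore compatible with the lower bounds, but should not be extrapolated in $m$.

## 6 Conclusion

For Gaussian sub-posteriors, covariance preconditioning places the whole conflict on one time scale, and the cost is exponential in $H$. Staggering the time scales, with auxiliary coordinates where needed, reduces the exponent to order $\sqrt H$. No choice of preconditioners or Gaussian padding reduces it further.

The lower bounds concern one call of GBF, which for two sub-posteriors is the whole of Divide-and-Conquer Fusion. They do not cover deeper hierarchies, such as the tempering tree of Chan et al. (2023), which uses fresh draws from powers of the $f_c$. Nor do they cover meshes chosen during the run, non-Gaussian auxiliary variables, or weights that violate (1), such as quadrature weights.

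The construction in Theorem 4.1(b) uses the mode of $f$ and the curvature along a path from that mode. It establishes what GBF can achieve when optimally tuned, and we make no claim about its practical speed.

## Appendix A: Proof of Proposition 2.1

Unbiased resampling preserves the conditional mean of the particle measure, whatever rule triggers it. By (1) and induction, $\mathbb E\,\Gamma_j^N$ is therefore the proposal law weighted by $h_T(X_T)\exp(-\int_r^T\phi)$, where $r=s_j$.

The proposal is the $h$-transform of Brownian motion. So for $r>0$ this measure has density
$$F(X_T)\,e^{-\int_r^T\phi}\,h_r(X_r)=F(X_r)h_r(X_r)\times\frac{F(X_T)}{F(X_r)}e^{-\int_r^T\phi}$$
with respect to Brownian motion with covariance $A$ started from Lebesgue measure. That reference measure is reversible. By Itô's formula, the second factor is the Girsanov density of the non-explosive diffusion (2). The first factor is $Z(r)\eta_r(X_r)$. For $r=0$ the same argument applies, with $h_r(x)\,dx$ replaced by the image of $dy$ under $y\mapsto(y,\dots,y)$. ∎

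## Appendix B: Proof of Theorem 3.1

Here and in Appendix C, $\alpha$ denotes a universal positive constant which may decrease from line to line. We use two standard Gaussian facts.

**(G1)** If two Gaussian laws have covariances $\preceq I$ and means a distance $D$ apart, some half-space has probability at least $1-e^{-D^2/8}$ under the first and at most $e^{-D^2/8}$ under the second.

**(G2)** Fix numerical constants $0<a<a'<a''$. Let one Gaussian law on $\mathbb R^k$ have covariance $\preceq I$ with trace at most $ak$, and let a second have covariance $\succeq a''I$. The ball of squared radius $a'k$ about the first mean has probability at least $1-e^{-\alpha k}$ under the first law and at most $e^{-\alpha k}$ under the second. This follows from Chernoff bounds and the inequality of Anderson (1955).

### B.1 The two flows

Change coordinates by $x_c\mapsto\Sigma_c^{-1/2}(x_c-a_c)$. Then $F=\mathcal N(0,I)$, $A=\bar A$ and $\mathbb D=b+\mathcal E$, where $\mathcal E=\{(\Sigma_c^{-1/2}y)_c:y\in\mathbb R^d\}$. Since $\sum_c\Sigma_c^{-1}(\tilde a-a_c)=0$, we have $b\perp\mathcal E$.

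Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$, and let $B=\Pi A\Pi$, regarded as an operator on $\mathcal E^\perp$. Then $\eta_0=\mathcal N(b,I-\Pi)$ and $\delta(x)^2=|\Pi x-b|_{B^{-1}}^2$.

Solving (2) shows that $q_s$ is Gaussian with mean and covariance
$$y_s=e^{-sA}b,\qquad Q_s=e^{-sA}(I-\Pi)e^{-sA}+\tfrac12(I-e^{-2sA})\preceq I.\tag{4}$$
Completing the square shows that $\eta_s$ is Gaussian with mean $r_s$, where
$$r_s=(I+sB)^{-1}b,\qquad\big(I+(sA)^{-1}\big)^{-1}\preceq\operatorname{Cov}(\eta_s)\preceq I.\tag{5}$$
The lower bound holds because the quadratic part of $\delta^2$ is at most $|x|_{A^{-1}}^2$.

If $M=0$, only the dimension argument in B.2 is needed, so suppose $M>0$. Multiplying $A$ by a constant and dividing all times by it leaves the algorithm unchanged. We may thus assume that $[1,2]$ is an octave attaining $M$. Let $\mu(\cdot)=|\mathbf 1_{(\cdot)}(A)b|^2$ be the spectral measure of $b$.

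**Lemma B.1.** *There are a universal $h\in(0,\tfrac12]$ and an interval $\mathcal I=[u-h,u+h]\subset[1,4]$ on which $|y_s-r_s|\ge\alpha\sqrt M$.*

*Proof.* Every octave has $\mu$-mass at most $M$. So for $s\ge1$,
$$|y_s'|^2\le\int\lambda^2e^{-2\lambda}\,d\mu\le M\sum_{k\in\mathbb Z}\ \sup_{2^k\le\lambda\le2^{k+1}}\lambda^2e^{-2\lambda}\le M.\tag{6}$$
Indeed, the terms with $k\le-2$, with $k\in\{-1,0\}$ and with $k\ge1$ sum to at most $1/3$, $2e^{-2}$ and $0.1$ respectively.

For four vectors $z_1,\dots,z_4$ define
$$\Xi(z)=\langle z_1-z_3,\,z_2-z_4\rangle-4\langle z_1-z_2,\,z_3-z_4\rangle.$$
The scalars $z_i=1/(1+i\lambda)$ satisfy $z_i-z_j=(j-i)\lambda z_iz_j$, so $\Xi(z)=0$. The scalars $z_i=e^{-i\lambda}$ give $\Xi(z)=e^{-3\lambda}(1-e^{-\lambda})^4$. Expanding $r$ in an eigenbasis of $B$, and $y$ in an eigenbasis of $A$, yields
$$\Xi(r_1,\dots,r_4)=0,\qquad\Xi(y_1,\dots,y_4)=\int e^{-3\lambda}(1-e^{-\lambda})^4\,d\mu\ge10^{-3}M.$$

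Let $D=\max_{1\le i\le4}|y_i-r_i|$. By (6), these two values of $\Xi$ differ by at most $24D\sqrt M+20D^2$. Hence $D\ge\alpha\sqrt M$.

For $s\ge1$ we have $(1+s\lambda)^2\ge\frac12(1+\lambda)(1+2\lambda)$, and therefore
$$|r_s'|\le2|r_1-r_2|\le2\sqrt M+4D.$$
So $|y_s-r_s|$ is Lipschitz on $[1,4]$ with constant at most a universal multiple of $D$. It is thus at least $D/2$ on an interval of universal length. ∎

At each $s\in\mathcal I$, Lemma B.1 and (G1) provide a half-space $S_s$ with
$$q_s(S_s^{\mathsf c})\le e^{-\alpha M},\qquad\eta_s(S_s)\le e^{-\alpha M}.\tag{7}$$

The algorithm might avoid resampling during $\mathcal I$, so we also need an event on paths. Put $v=\mathbf 1_{[1,2]}(A)b/\sqrt M$ and
$$\ell=\langle v,\,X_{u-h}-2X_u+X_{u+h}\rangle.$$
Under the proposal, the path on $\mathcal I$ is a Brownian bridge given its endpoints. Whatever the earlier path, $\ell$ is then centred Gaussian with variance $2h|v|_A^2\le2$. Under $\mathbb F$, by (4), it is Gaussian with variance at most $16$ and mean at least $e^{-8}(1-e^{-h})^2\sqrt M$. Let $S_*$ be the event that $\ell$ exceeds half of this bound. Then
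$$\mathbb F(S_*^{\mathsf c})\le e^{-\alpha M},\qquad\Pr\nolimits_{\rm proposal}(S_*\mid\text{path before }\mathcal I)\le e^{-\alpha M}.\tag{8}$$

### B.2 The particle system

Let $\mathcal G_R$ be the event in the theorem. The claimed inequality for one value of $R$ implies it for all smaller values. It therefore suffices to prove it separately for $R=\alpha Cd$ and for $R=\alpha M$.

We use the following consequence of Proposition 2.1 and Markov's inequality. For any path event $S$,
$$\Pr(\mathcal G_R,\text{ no final ancestral path lies in }S)\le\Pr\big(\Gamma_n^N(S^{\mathsf c})>e^{-R}Z(0)\big)\le e^R\,\mathbb F(S^{\mathsf c}).\tag{9}$$

*Initialisation.* Suppose a set $S\subset\mathbb R^{Cd}$ has $q_T(S^{\mathsf c})\le e^{-2R}$ and $F(S)\le e^{-2R}$. Some initial particle lies in $S$ with probability at most $Ne^{-2R}$. So (9) gives $\Pr(\mathcal G_R)\le2Ne^{-R}$.

Such a set always exists with $R=\alpha Cd$. This follows from (G2), because (4) gives
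$$\operatorname{tr}Q_T\le\tfrac12Cd+\tfrac12\operatorname{tr}\big(e^{-2TA}(I-\Pi)\big)\le\tfrac12(C+1)d\le\tfrac34Cd.$$
If $T<4$, then $|y_T|^2\ge e^{-16}M$, and (G1) gives such a set with $R=\alpha M$.

*The case $T\ge4$.* Choose $R=\alpha M$ so that all the bounds in (7) and (8) are at most $e^{-2R}$. Let $S$ be the intersection of $S_*$ with the events $\{X_{s_j}\in S_{s_j}\}$ for all $s_j\in\mathcal I$. There are at most $n$ such mesh points, so (9) is at most $(n+1)e^{-R}$.

If $\mathcal G_R$ holds and some final ancestral path lies in $S$, then one of two things happens.

1. There is no resampling in $\mathcal I$, and one of the $N$ paths across $\mathcal I$ lies in $S_*$. Compare with the system in which resampling is disabled throughout $\mathcal I$. By (8), this has probability at most $Ne^{-2R}$.
2. Resampling occurs at some $s_j\in\mathcal I$ and leaves a particle in $S_{s_j}$. That particle has mass $Z_j^N/N>e^{-R}Z(s_j)/N$. The expected mass of $S_{s_j}$ is at most $e^{-2R}Z(s_j)$, so for each $j$ this has probability at most $Ne^{-R}$.

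Adding these bounds gives $\Pr(\mathcal G_R)\le4Nne^{-R}$.

Finally, if $e^{-R}<3/4$, then reliability implies $\Pr(\mathcal G_R)\ge3/4$, and so $Nn\ge e^R/6$. Otherwise the cost bound is trivial. ∎

## Appendix C: Proof of Theorem 3.2

We keep the coordinates of Appendix B. Let $\pi_0=F$, regarded as a law for $X_T$. For $j\ge1$, let $\pi_j$ be the law of the proposal over step $j$, started from $\eta_{s_{j-1}}$. For centred $g$, the standard variance formula is
$$\sigma^2(g)=\sum_{j=0}^n\mathbb E_{\pi_j}\big[\hat W_j^2\psi_j^2\big],\qquad\psi_j=\mathbb E_{\mathbb F}[g(Y)\mid X_{s_j}].\tag{10}$$
Here $Y$ is the common endpoint in the original coordinates, $\hat W_0=dq_T/dF$, and
$$\hat W_j=\frac{Z(s_{j-1})}{Z(s_j)}\,\hat w_j\,\frac{dq_{s_j}}{d\eta_{s_j}}(X_{s_j})\qquad(j\ge1).$$
The conditional mean of $\hat W_j$ given the $j$th path segment is the density, with respect to $\pi_j$, of that segment's law under $\mathbb F$.

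Let $S$ be an event of that segment with $\mathbb F(S)\ge1/2$. By Cauchy–Schwarz, the $j$th term of (10) is at least $\mathbb E_{\mathbb F}[|\psi_j|\mathbf 1_S]^2/\pi_j(S)$. For $g=g_c$, the variable $\psi_j$ is centred Gaussian under $\mathbb F$. Its modulus is at least $0.3$ standard deviations with probability at least $3/4$. The numerator is therefore at least $\alpha\operatorname{Var}_{\mathbb F}(\psi_j)$.

The $c$th block of $\operatorname{Cov}_{\mathbb F}(X_0,g_c(Y))$ is $b_c$. As $A$ is block diagonal, the $c$th block of $\operatorname{Cov}_{\mathbb F}(X_s,g_c(Y))$ is the $c$th block of $y_s$. Since $Q_s\preceq I$, its squared norm at $s=s_j$ is at most $\operatorname{Var}_{\mathbb F}(\psi_j)$. Summing over $c$ gives
$$\sum_c\sigma^2(g_c)\ge\alpha\,|y_{s_j}|^2/\pi_j(S).\tag{11}$$
We take $H_0$ large enough that each event below has $\mathbb F$-probability at least $1/2$.

*The case $M\ge\sqrt H$.* If $T<4$, take $j=0$ and the half-space from B.2. If $T\ge4$ and some $s_{j-1}$ lies in $\mathcal I$, take the event from (7) at time $s_{j-1}$. Otherwise $\mathcal I$ lies inside one step $j$, and we take $S_*$. In each case $\pi_j(S)\le e^{-\alpha M}$. Also $s_j\le4$, so $|y_{s_j}|^2\ge e^{-16}M$. Now (11) gives the claim.

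*The case $M<\sqrt H$.* Let $\lambda_*$ be a median of $\mu/H$, and let $j$ be the first index with $s_j\le1/\lambda_*$. Then $|y_{s_j}|^2\ge e^{-2}H/2$. If $j=0$, (G1) and (11) give a lower bound $e^{\alpha H}$.

Otherwise put $s=s_{j-1}>1/\lambda_*$. Let $k$ be the dimension of the spectral subspace of $A$ for $(16\lambda_*,\infty)$. This interval has $\mu$-mass at least $H/2-4M$, and each eigenvalue has mass at most $M$. Hence $k\ge\sqrt H/2-4$.

By (4) and (5), the projections of $q_s$ and $\eta_s$ onto this subspace have covariances $\preceq0.51I$ and $\succeq\frac{16}{17}I$ respectively. So (G2) gives an event with $\pi_j(S)\le e^{-\alpha k}$, and (11) finishes the proof. ∎

## Appendix D: Proof of Proposition 4.1

All implicit constants depend only on $C$ and $\kappa$. For probability measures, write $\mu\prec\mu'$ if
$$\mu(S)\le e^{O(L)}\mu'(S)^\theta\quad\text{for all }S,$$
where $\theta\in(0,1]$ depends only on $C$ and $\kappa$. This relation can be chained a bounded number of times. By Jensen's inequality the bound extends from indicators to $[0,1]$-valued functions. The relation is therefore preserved when a Markov kernel is applied to both sides.

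**Lemma D.1.** *Let $\mu\propto e^{-V}$ and $\mu'\propto e^{-V'}$ be laws on a space of dimension $O(L)$. Suppose both Hessians lie between $G'$ and $\kappa'G'$, with $\kappa'=O(1)$, and the modes are $O(\sqrt L)$ apart in $|\cdot|_{G'}$. Then $\mu\prec\mu'$, and $\int e^{-V}=e^{-\min V+O(L)}(\det G')^{-1/2}$.*

*Proof.* The integral estimate follows by bounding $V$ between two quadratics. Now take $G'=I$ and place the mode of $\mu$ at zero. Then $\mu(x)\le e^{O(L)-|x|^2/2}$ and $\mu'(x)\ge e^{-O(L)-\kappa'|x|^2}$. With $\theta=1/(4\kappa')$ this gives $\mu(x)\le\mu'(x)^\theta e^{O(L)-|x|^2/4}$. Integrate over $S$ and apply Hölder's inequality. ∎

We also use two known properties of (2), which is reversible with respect to $e^{-2U}dx$.

*Harnack inequality* (Wang, 1997). For convex $U$ and bounded $g\ge0$,
$$(P_tg(x))^2\le P_t(g^2)(x+v)\,\exp\big(|v|_{A^{-1}}^2/t\big).\tag{12}$$

*Integrated maximum principle* (Grigor'yan, 2009, Theorem 12.1). If $\xi_t(x)$ is smooth with $\partial_t\xi+\frac14|\nabla\xi|_A^2\le0$, and $g\in L^2(e^{-2U})$, then $\int(P_tg)^2e^{\xi_t-2U}$ is non-increasing in $t$. This applies to $\xi_t=\delta^2/(s+t)$ for any $s>0$.

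### D.1 The shape of the intermediate targets

Let $G$ also denote its block-diagonal extension to $\mathbb R^{Cd}$. Let $\Pi$ be the orthogonal projection onto $\mathbb D^\perp$, which commutes with $G$ and $A$. For $t>0$ put
$$W_t=U+\frac{\delta^2}{2t},\qquad J(t)=\min W_t,\qquad G_t=G+\frac{\Pi A^{-1}}t,$$
and put $J(0)=U(0)$. Then $\eta_t\propto e^{-W_t}$ and $G_t\preceq\nabla^2W_t\preceq\kappa G_t$.

Fix $s\in(0,T]$ and $t\in[s/2,2s]$. The vector $z=\nabla U(p_s)$ is orthogonal to $\mathbb D$, so $\langle z,x\rangle\ge-|z|_A\,\delta(x)$. Convexity gives
$$W_t(x)\ge U(p_s)-\langle z,p_s\rangle-\tfrac t2|z|_A^2.$$
By Condition 4.1(b),
$$U(p_s)-2L\le J(t)\le W_t(p_s)\le U(p_s)+L.\tag{13}$$
In particular, the minimiser of $W_t$ is within $\sqrt{6L}$ of $p_s$ in $|\cdot|_{G_t}$.

Define
$$\gamma_s=\mathcal N(p_s,G_s^{-1}),\qquad I_t=\int e^{-2W_t},\qquad\nu_t=e^{-2W_t}/I_t.$$
Since $G_s/2\preceq G_t\preceq2G_s$, Lemma D.1 gives the following for $t\in[s/2,2s]$:
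$$\text{any two of the laws }\gamma_s,\ \eta_t,\ \nu_t\text{ are related by }\prec,\qquad I_t/I_s=e^{O(L)}.\tag{14}$$
The two laws in (14) may have different values of $t$.

At $s=0$ put $G_0^{-1}=(I-\Pi)G^{-1}$ and $\gamma_0=\mathcal N(0,G_0^{-1})$. Applied within $\mathbb D$, the lemma gives $\eta_0\prec\gamma_0$. It also gives $\eta_T\prec F$, because $G_T\preceq2G$ and $p_T$ is the mode of $F$.

Next, the quantity $t^{(C-1)d}\det G_t$ is proportional to $\det(tG+\Lambda^{-1})^{C-1}$, so it increases with $t$. Lemma D.1 and the formula for $h_t$ therefore give
$$Z(s)/Z(r)\le e^{J(r)-J(s)+O(L)}\qquad(0<r<s).$$
This extends to $r=0$, since $Z(r)\to Z(0)$ and $J(r)\le J(0)$.

On our mesh $s_j\ge s_{j-1}/2$ for $j<n$. For the last step, $s_{n-1}\le1$ and so $p_{s_{n-1}}=0$. In both cases (13) gives $J(s_j)-J(s_{j-1})\le3L$. Hence
$$Z(s_{j-1})/Z(s_j)\le e^{O(L)}.\tag{15}$$

### D.2 The intermediate targets cover the ancestors

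We claim that
$$\eta_rP_{s-r}\prec\eta_s\qquad(0\le r\le s\le T).\tag{16}$$
Assume $t=s-r>0$. We first show that $\eta_rP_t\prec\nu_sP_t$. If $r\ge s/2$, this follows from (14).

Suppose $r<s/2$. The identity
$$G_s^{-1}=(I-\Pi)G^{-1}+\Pi(G+A^{-1}/s)^{-1}$$
shows that $0\preceq G_s^{-1}-G_r^{-1}\preceq sA$. Take independent $X\sim\gamma_r$ and $v\sim\mathcal N(p_s-p_r,\,G_s^{-1}-G_r^{-1})$, so that $X+v\sim\gamma_s$. As $t\ge s/2$, the variable $|v|_{A^{-1}}^2/t$ is stochastically at most $16L+4\chi^2_{Cd}$. By (12),
$$P_t\mathbf 1_S(X)\le\big(P_t\mathbf 1_S(X)\big)^{1/16}\le\big(P_t\mathbf 1_S(X+v)\big)^{1/32}\exp\Big(\frac{|v|_{A^{-1}}^2}{32t}\Big).$$
Taking expectations, and using the Cauchy–Schwarz and Jensen inequalities, gives $\gamma_rP_t\prec\gamma_sP_t$. Since $\eta_r\prec\gamma_r$ and $\gamma_s\prec\nu_s$, we obtain $\eta_rP_t\prec\nu_sP_t$ in this case too.

By reversibility, $\nu_sP_t$ has density $P_tg$ with respect to $e^{-2U}dx$, where $g=e^{-\delta^2/s}/I_s$. The integrated maximum principle gives
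$$\int\Big(\frac{d(\nu_sP_t)}{d\nu_{s+t}}\Big)^2d\nu_{s+t}=I_{s+t}\int(P_tg)^2e^{\delta^2/(s+t)-2U}\le\frac{I_{s+t}}{I_s}=e^{O(L)}.$$
By Cauchy–Schwarz, $\nu_sP_t\prec\nu_{s+t}$. Finally $\nu_{s+t}\prec\eta_s$ by (14). This proves (16).

### D.3 The particle error

We truncate a martingale decomposition, in the spirit of Chatterjee and Diaconis (2018) and Golowich et al. (2026). Condition 4.1(a) justifies the stated lower bound on each contribution to $\phi$. Our choice of mesh then ensures that GPE-1 satisfies $\hat w_j\le e$.

Fix a mesh point $r=s_m$ and a function $g$ of $X_r$ with $|g|\le1$. Let $\mathcal M_j$ be the conditional expectation of $\Gamma_m^N(g)/Z(r)$ given the system after step $j$, before resampling. Put $\mathcal M_{-1}=\eta_r(g)$. By Proposition 2.1 and the Markov property,
$$\mathcal M_j=\frac{\Gamma_j^N(\omega_jg_j)}{Z(s_j)},\qquad\omega_j=\frac{d(\eta_rP_{s_j-r})}{d\eta_{s_j}},$$
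where $g_j$ is a conditional expectation of $g$ given $X_{s_j}$, so that $|g_j|\le1$.

For $j\ge1$, $\mathcal M_j$ is the product of $Z_{j-1}^N/Z(s_{j-1})$, which has mean one, and an average of $N$ conditionally independent copies of
$$\frac{Z(s_{j-1})}{Z(s_j)}\,\hat w_j\,(\omega_jg_j)(X_{s_j}).$$
Split these variables according to whether $\omega_j\le N^{1/4}$. By (15), the part where this holds contributes at most $e^{O(L)}N^{-1/4}$ to $\mathbb E|\mathcal M_j-\mathcal M_{j-1}|$. By Proposition 2.1, the other part contributes at most
$$2\,(\eta_rP_{s_j-r})(\omega_j>N^{1/4})\le e^{O(L)}N^{-\theta/4}.$$
The inequality uses (16) and $\eta_{s_j}(\omega_j>N^{1/4})\le N^{-1/4}$.

For $j=0$ the same argument applies to the density of $\eta_rP_{T-r}$ with respect to $F$, since $\eta_rP_{T-r}\prec\eta_T\prec F$. Summing over $j$,
$$\mathbb E\big|\Gamma_m^N(g)/Z(s_m)-\eta_{s_m}(g)\big|\le(n+1)\,e^{O(L)}N^{-\theta/4}.$$

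Apply this with $g=1$ for each $m$, and with the given test function for $m=n$. If $N\ge(ne^L/\varepsilon)^\beta$ with $\beta$ large enough, all $n+2$ errors are at most $\varepsilon/4$ with probability at least $1-\varepsilon$. On that event $|f^N(g)-f(g)|\le(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. ∎

## Appendix E: Proof of Theorem 4.1

GBF is equivariant under affine changes of coordinates, so we may choose these freely. In each construction $n=e^{O(L)}$, and Proposition 4.1 gives cost $(e^L/\varepsilon)^{O(1)}$.

### E.1 Gaussian sub-posteriors

Take the common covariance to be $I$ and $\tilde a=0$, so that $\sum_ca_c=0$. The matrix $\sum_ca_ca_c^\top$ has trace $H$. By the Schur–Horn theorem (Horn, 1954), there is an orthonormal basis in which all its diagonal entries equal $H/d$.

In this basis take $G=I$, $\Lambda=\operatorname{diag}(2^{-1},\dots,2^{-d})$ and $T=2^d$. Condition 4.1(a) holds with $\kappa=1$. Put $k=\max\{0,\lfloor\log_2s\rfloor\}$. Let $p_{s,c}$ agree with $a_c$ in the first $k$ coordinates and vanish in the others. The gradients $p_{s,c}-a_c$ sum to zero, and
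$$|p_s|_{A^{-1}}^2=\frac Hd\sum_{i\le k}2^i\le\frac{2sH}d,\qquad s|\nabla U(p_s)|_A^2=\frac{sH}d\sum_{i>k}2^{-i}\le\frac{2H}d.$$
So Condition 4.1 holds with $L=d+2H/d$.

For $\Lambda=I$, take instead $T=2$, $p_s=0$ for $s<2$, $p_2=(a_c)_c$ and $L=d+2H$.

It remains to bound $\sigma^2(g)$ for the staggered tuning. Here $A$ commutes with $\Pi$, so $q_s$ and $\eta_s$ factorise over a common orthonormal basis. Consider a direction with rate $\lambda$ and conflict component $b_i$, and put $x=s\lambda>0$.

- Along $\mathbb D$, the means agree and the variances are $(1+e^{-2x})/2$ and $1$.
- Orthogonally to $\mathbb D$, the variances are $(1-e^{-2x})/2$ and $x/(1+x)$. The means differ by $|b_i|\big((1+x)^{-1}-e^{-x}\big)\le|b_i|\min\{1,x^2\}/(1+x)$.

In both cases the ratio of variances lies in $[2/5,1]$. The squared difference of means, divided by the variance under $\eta_s$, is at most $b_i^2\min\{x,1/x\}$. Both statements also hold for $q_T$ relative to $F$, because then $x\ge1$.

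For $\rho\in[2/5,1]$, the density of $\mathcal N(a,\rho)$ with respect to $\mathcal N(0,1)$ has third moment at most $\frac52e^{3a^2}$. The values of $x$ are geometrically spaced, and each carries conflict $H/d$. Hence the third moments of $dq_s/d\eta_s$ and $dq_T/dF$, under $\eta_s$ and $F$ respectively, are $e^{O(L)}$.

By (15), $\hat w_j\le e$ and Cauchy–Schwarz, each term of (10) is at most
$$e^{O(L)}\big(\mathbb E_{\mathbb F}\psi_j^4\big)^{1/2}\le e^{O(L)}\operatorname{Var}_f(g).$$
There are $n+1=e^{O(L)}$ terms, which proves (a).

### E.2 Log-concave sub-posteriors

Take $x^*=0$ and put $b_c=\nabla U_c(0)$, so that $\sum_cb_c=0$ and $\sum_c|b_c|^2=H$. Let $K=\max\{1,\lceil\sqrt H\rceil\}$.

*The auxiliary variables.* For $\tau\in[0,1]$ let $x_c(\tau)$ solve $\nabla U_c(x)=\tau b_c$, and put $D_c(\tau)=\nabla^2U_c(x_c(\tau))^{-1}$. Then $x_c(1)=0$ and $x_c'=D_cb_c$. For $\tau>0$ define
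$$B_c(\tau)=\frac1\tau\int_\tau^1D_c(t)\,dt,\qquad\text{so that}\qquad x_c(\tau)=-\tau B_c(\tau)b_c.$$
The matrix
$$-\tau^2B_c'(\tau)=\int_\tau^1D_c(t)\,dt+\tau D_c(\tau)$$
lies between $I/\kappa$ and $I$.

Put $\tau_k=1-k/K$. For $1\le i<K$, put
$$V_{c,i}=B_c(\tau_i)-B_c(\tau_{i-1}),\qquad v_i=\frac1{\tau_i}-\frac1{\tau_{i-1}}=\frac K{(K-i)(K-i+1)}.$$
Then $v_iI/\kappa\preceq V_{c,i}\preceq v_iI$ and $\sum_iv_i=K-1$.

Let $\mathcal E_i=\operatorname{span}\{V_{c,i}b_c:1\le c\le C\}$. Pad with variables $u_i\in\mathcal E_i$, so that up to constants the potentials become
$$\tilde U_c=U_c(x)+\tfrac12\sum_{i<K}u_i^\top V_{c,i}^{-1}u_i.$$
This adds at most $C(K-1)\le C\sqrt H$ coordinates. The Hessians lie between $G$ and $\kappa G$, where $G$ is the quadratic form $|x|^2+\sum_{i<K}|u_i|^2/v_i$.

*The preconditioner.* Use the coordinates $u=(u_1,\dots,u_K)$, where $u_K=x+\sum_{i<K}u_i$. For $1\le i\le K$ put $w_i=K/(K-i+1)^2$. Let $\Lambda$ equal $2^{-i}w_iI$ on block $i$, and let $T=3\cdot2^K$. Note that $w_K=K$, that $w_i\le i^2$, and that $w_i\le v_i\le2w_i$ for $i<K$.

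By Cauchy–Schwarz,
$$|x|^2\le\Big(\sum_{i\le K}2^{-i}w_i\Big)|u|_{\Lambda^{-1}}^2\le6|u|_{\Lambda^{-1}}^2,\qquad|u_K|^2\le\Big(1+\sum_{i<K}v_i\Big)|u|_G^2=K|u|_G^2.$$
The first inequality, with $v_i\ge w_i$, gives $G\preceq7\Lambda^{-1}$. The second, with $v_i\le2w_i$, gives $\sum_{i\le K}|u_i|^2/w_i\le3|u|_G^2$, and hence $\Lambda^{-1}\preceq TG$. So Condition 4.1(a) holds.

*The balanced route.* For $s<2^K$ put $k=\max\{0,\lfloor\log_2s\rfloor\}$. Define $p_{s,c}$ by
$$u_i=\tau_kV_{c,i}b_c\quad(i\le k),\qquad u_i=0\quad(k<i\le K).$$
At this point $x=-\tau_kB_c(\tau_k)b_c=x_c(\tau_k)$, so $\nabla U_c(x)=\tau_kb_c$. The gradient of $\tilde U_c$ in block $i$ is therefore:

- zero, for $i\le k$;
- the projection of $-\tau_kb_c$ onto $\mathcal E_i$, for $k<i<K$;
- $\tau_kb_c$, for $i=K$.

These gradients sum to zero over $c$.

The quantity $\tau_k^2w_i=(K-k)^2/\big(K(K-i+1)^2\big)$ is at most $1/K$ for $i\le k$, and at most $(i-k)^2/K$ for $i>k$. Consequently
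$$|p_s|_{A^{-1}}^2\le H\sum_{i\le k}2^i\,\frac{\tau_k^2v_i^2}{w_i}\le\frac{8sH}K,\qquad s|\nabla\tilde U(p_s)|_A^2\le\frac{sH}K\sum_{i>k}2^{-i}(i-k)^2\le\frac{12H}K.$$

For $2^K\le s\le T$, let $p_{s,c}$ be the mode of $\tilde U_c$. It has $u_K=x_c(0)$ and all other blocks zero. The gradient vanishes there. Since $|x_c(0)|\le|b_c|$, we also have $|p_s|_{A^{-1}}^2\le2^KH/K\le sH/K$.

Condition 4.1 thus holds for the padded problem with $L=d+CK+12H/K=O(d+\sqrt H)$. This proves (b). ∎
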